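\documentclass[11pt,letterpaper]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\abr}[1]{\left\langle#1\right\rangle}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\alg}[1]{{\small\sf #1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{A Unified Theory of Stochastic Proximal Point Methods with Memory:\\
Optimal Dependence on the Sampling Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Richt\'arik, Sadiev and Demidovich analyzed stochastic proximal point methods without smoothness through one parametric assumption on a correction vector. Their iteration complexity is linear in a noise-to-curvature ratio $S$, such as $\delta^2/\mu^2$ for $\delta$-similar and $\mu$-strongly convex losses. We add a memory of past proximal steps to their method and prove a theorem that contains theirs as a special case. Under the same assumption, it replaces $S$ by
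$\cT(S)=\E_{\xi}\min\{S,\sqrt{S/p_\xi}\}$,
where $p_\xi$ is the probability of the sample $\xi$. This quantity is $o(S)$ for every discrete distribution and at most $\sqrt{nS}$ on $n$ points. A lower bound for all randomized algorithms shows that $\cT(S)$ is optimal, up to an absolute constant, for each distribution with no atom heavier than $1/2$. As an application, we determine the oracle complexity of finite sums that are similar only at the solution.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\left\{f(x):=\E_{\xi\sim\cD}[f_\xi(x)]\right\},
\end{equation}
where $\cD$ is a distribution on a standard Borel space and the proximity operator
\[
\prox_{\gamma f_\xi}(x):=\arg\min_{u}\left\{f_\xi(u)+\tfrac1{2\gamma}\sqn{u-x}\right\}
\]
of each loss can be evaluated. Our conditions on the losses are those of \citet{RSD}.

\begin{assumption}\label{as:diff}
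Every $f_\xi$ is differentiable, and $\nabla f(x)=\E_{\xi\sim\cD}[\nabla f_\xi(x)]$.
\end{assumption}

\begin{assumption}\label{as:strong}
For some $\mu>0$, every function $\psi_\xi:=f_\xi-\frac\mu2\sqn{\cdot}$ is convex.
\end{assumption}

No gradient is required to be Lipschitz. Let $x_\star$ be the minimizer of $f$, and let $\sigma_\star^2:=\E\sqn{\nabla f_\xi(x_\star)}$. Write $p_\xi:=\cD(\{\xi\})$, and call $\xi$ an atom if $p_\xi>0$. Our bounds are expressed through
\begin{equation}\label{eq:T}
\cT(S):=S\cdot\E_{\xi\sim\cD}\left[\min\left\{1,\frac1{\sqrt{Sp_\xi}}\right\}\right],\qquad S\ge0,
\end{equation}
with the convention $1/0=\infty$. The finite-sum problem is the case where $\cD$ is uniform on $[n]$.

\section{Variations of SPPM}

The stochastic proximal point method (\alg{SPPM}) iterates $x_{k+1}=\prox_{\gamma f_{\xi_k}}(x_k)$. With a fixed stepsize it only reaches a neighborhood of $x_\star$. Variance-reduced variants shift the input of the prox by $\gamma h_k$, where $h_k$ estimates $\nabla f_{\xi_k}(x_\star)$. They include \alg{Point SAGA} \citep{Defazio}, \alg{L-SVRP} \citep{KJ} and \alg{SPPM-GC} \citep{RSD}. Theorem~1 of \citet{RSD} covers all of them through one method, \alg{SPPM-LC}. Its main applications use the following condition.

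\begin{assumption}[Similarity at the solution]\label{as:sim}
For some $\delta>0$ and all $x\in\R^d$,
\[
\E_{\xi\sim\cD}\sqn{\nabla f_\xi(x)-\nabla f(x)-\nabla f_\xi(x_\star)}\le\delta^2\sqn{x-x_\star}.
\]
\end{assumption}

The resulting complexities grow like $\delta^2/\mu^2$. The same dependence appears in later work under this condition, by \citet{SCR} for monotone inclusions and by \citet{TMCR} for \alg{SPPM} with convex losses.

Faster rates are known for finite sums when similarity holds between \emph{every pair} of points. Up to logarithms, \citet{GR} obtain $n+n\delta/\mu$ for \alg{L-SVRP}. \citet{Lin} obtain $n+\sqrt n\,\delta/\mu$ by gradient sliding, and $n+n^{3/4}\sqrt{\delta/\mu}$ with momentum. \citet{Wang} treats capped client participation. These results do not apply under Assumption~\ref{as:sim} or to a general correction rule.

For Lipschitz, strongly convex finite sums with a proximal oracle, \citet{WS} showed that the dependence on the accuracy changes from $1/\varepsilon$ to $\sqrt{n/\varepsilon}$ when $\varepsilon$ is small. For uniform $\cD$, the noise term in our bound has this known form.

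\section{Contributions}

$\bullet$ {\bf A stronger unified theorem.} We introduce \alg{SPPM-MC}, which combines an arbitrary correction rule with a table of gradients read off from earlier proximal steps. Theorem~\ref{thm:main} reduces to Theorem~1 of \citet{RSD} when the table is empty. Otherwise it multiplies their three variance constants by a factor $\bar\beta<1$.

$\bullet$ {\bf Better complexity under the same assumption.} Theorem~\ref{thm:complexity} replaces each noise-to-curvature ratio $S$ by $\cT(S)$. Every iteration still uses one prox.

$\bullet$ {\bf Optimality for each distribution.} Theorem~\ref{thm:lower} gives a matching lower bound for each fixed $\cD$ with atoms of mass at most $1/2$. It holds for randomized algorithms that choose their samples and query points freely.

$\bullet$ {\bf Similarity at the solution.} Theorem~\ref{thm:sim} gives the finite-sum complexity under Assumption~\ref{as:sim}, up to absolute constants. In particular, a $\sqrt{\delta/\mu}$ dependence is impossible under this assumption.

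\medskip
Several ingredients are borrowed. The gradient table, and the use of firm nonexpansiveness to control it, are due to \citet{Defazio}. Square-root sampling probabilities appear in accelerated coordinate descent \citep{AQRY}. Epochs of growing length \citep{HK} and outer proximal loops \citep{Rock} are standard. Our lower bound uses the alternating chains of \citet{AS} and the randomly rotated blocks of \citet{WS}. Its new feature is that all losses contain the same chain and, near $x_\star$, differ only by linear terms.

\section{Main result}

A correction rule maps the iterate $x_k$ and a control vector $\phi_k$ to a function $\xi\mapsto h_k(\xi)\in\R^d$. \alg{SPPM-LC} samples $\xi_k\sim\cD$ and sets $x_{k+1}=\prox_{\gamma f_{\xi_k}}(x_k+\gamma h_k(\xi_k))$.

Our method also keeps one vector $y^i$ for each $i$ in a finite set $\cM$ of atoms. A weight $\beta_\xi\in(0,1]$, equal to $1$ outside $\cM$, sets how much the correction is trusted relative to the stored vector. Define
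\[
\bar\beta:=\E_{\xi\sim\cD}[\beta_\xi],\qquad
\cQ(d\xi):=\frac{\beta_\xi}{\bar\beta}\,\cD(d\xi),\qquad
\gamma_\xi:=\frac{\gamma\bar\beta}{\beta_\xi}.
\]

\begin{algorithm}[H]
\caption{Stochastic Proximal Point Method with Memory and Correction (\alg{SPPM-MC})}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} stepsize $\gamma>0$, set $\cM$, weights $\beta$, initial $x_0$ and $\phi_0$
\STATE $y_0^i=h_0(i)-\mu x_0$ for $i\in\cM$
\FOR{$k=0,1,2,\ldots$}
\STATE Let $z_k(\xi)=\beta_\xi\,(h_k(\xi)-\mu x_k)+(1-\beta_\xi)\,y_k^\xi$ and $\bar z_k=\E_{\xi\sim\cD}[z_k(\xi)]$
\STATE Sample $\xi_k\sim\cQ$
\STATE $x_{k+1}=\arg\min_x\left\{\gamma_{\xi_k}\psi_{\xi_k}(x)+\frac{\gamma\mu}2\sqn x+\frac12\sqn{x-x_k-\gamma_{\xi_k}z_k(\xi_k)+\gamma\bar z_k}\right\}$
\STATE If $\xi_k\in\cM$, set $y_{k+1}^{\xi_k}=\nabla\psi_{\xi_k}(x_{k+1})$; keep all other entries
\STATE Update the control vector to $\phi_{k+1}$
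\ENDFOR
\end{algorithmic}
\end{algorithm}

Step~6 is one prox of $f_{\xi_k}$ whenever $\gamma_{\xi_k}\mu<1+\gamma\mu$, which holds for all our parameter choices. The gradient in Step~7 comes for free from the optimality condition of Step~6.

\subsection{Key assumption}

We use Assumption~7 of \citet{RSD}. Its last recursion is needed only in the weaker, averaged form.

\begin{assumption}[Parametric recursions]\label{as:param}
There are a nonnegative function $\sigma^2$ and constants $A_1,B_1,C_1,A_2,B_2,C_2\ge0$, with $B_2<1$, such that the iterates and $\sigma_k^2:=\sigma^2(\phi_k)$ satisfy
\begin{align}
\E_{\xi\sim\cD}[h_k(\xi)]&=0,\label{eq:unbiased}\\
\E_{\xi\sim\cD}\sqn{h_k(\xi)-\nabla f_\xi(x_\star)}&\le A_1\sqn{x_k-x_\star}+B_1\sigma_k^2+C_1,\label{eq:rec1}\\
\E[\sigma_{k+1}^2]&\le A_2\,\E\sqn{x_{k+1}-x_\star}+B_2\,\E[\sigma_k^2]+C_2.\label{eq:rec2}
\end{align}
\end{assumption}

By \eqref{eq:unbiased}, the mean in Step~4 is a finite sum:
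\[
\bar z_k=\sum_{i\in\cM}p_i(1-\beta_i)\left(y_k^i-h_k(i)\right)-\bar\beta\mu x_k.
\]
For $\cM=\varnothing$, the method is therefore \alg{SPPM-LC}. For a finite sum with a constant weight $\beta$, we have $\cQ=\cD$, and Step~6 becomes
\[
x_{k+1}=\prox_{\gamma f_{\xi_k}}\Big(x_k+\gamma\beta\,h_k(\xi_k)+\gamma(1-\beta)\big(y_k^{\xi_k}-\tfrac1n\textstyle\sum_i y_k^i\big)\Big).
\]

\subsection{Main theorem}

Let $y_\star^\xi:=\nabla\psi_\xi(x_\star)$ and $Y_k:=\sum_{i\in\cM}\gamma_i^2\sqn{y_k^i-y_\star^i}$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:diff}, \ref{as:strong} and~\ref{as:param} hold. For $\gamma,\alpha>0$, put
\begin{align*}
\theta&:=\max\left\{\frac{(1+\bar\beta\gamma^2A_1)(1+\alpha A_2)}{(1+\gamma\mu)^2},\ \
\frac{\bar\beta\gamma^2B_1(1+\alpha A_2)}{\alpha(1+\gamma\mu)^2}+B_2,\ \
1-\min_{i\in\cM}\frac{p_i\beta_i^2}{\bar\beta}\right\},\\
\zeta&:=\frac{\bar\beta\gamma^2C_1(1+\alpha A_2)}{(1+\gamma\mu)^2}+\alpha C_2,\qquad
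\Psi_k:=\sqn{x_k-x_\star}+\alpha\sigma_k^2+\frac{1+\alpha A_2}{(1+\gamma\mu)^2}\,Y_k.
\end{align*}
The third entry of $\theta$ is omitted if $\cM=\varnothing$. If $B_1=0$, one may take $\alpha=0$ and omit the second entry. Whenever $\theta<1$, the iterates of \alg{SPPM-MC} satisfy
\[
\E[\Psi_k]\le\theta^k\,\E[\Psi_0]+\frac{\zeta}{1-\theta}\qquad\text{for all }k\ge0.
\]
\end{theorem}

Taking $\cM=\varnothing$ gives Theorem~1 of \citet{RSD} with the same constants. Smaller weights reduce the variance terms, at the price of the third entry of $\theta$. To balance the two effects, set
\[
\omega:=1-B_2,\qquad A:=A_1+\frac{2B_1A_2}{\omega},\qquad C:=C_1+\frac{2B_1C_2}{\omega}.
\]
For $S\ge\max\{1,A/\mu^2\}$, choose
\begin{equation}\label{eq:tuning}
\cM=\left\{\xi:p_\xi>\frac1S\right\},\qquad
\beta_\xi=\min\left\{1,\frac1{\sqrt{Sp_\xi}}\right\},\qquad
\gamma\mu=\min\left\{\frac\omega2,\frac1{\cT(S)}\right\}.
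\end{equation}

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{as:diff}, \ref{as:strong} and~\ref{as:param} hold. Let $\Delta\ge\sqn{x_0-x_\star}+B_1\sigma_0^2/(\mu^2+A)$ and $0<\varepsilon\le\Delta/2$. For $j=1,\dots,\lceil\log_4(\Delta/\varepsilon)\rceil$, restart \alg{SPPM-MC} from the current iterate and control vector, and run $\lceil6/(\gamma\mu)\rceil$ iterations with the parameters \eqref{eq:tuning} for
\[
S_j=1+\frac A{\mu^2}+\frac{8\cdot4^jC}{\mu^2\Delta}.
\]
The last iterate $\hat x$ satisfies $\E\sqn{\hat x-x_\star}\le\varepsilon$, and the total number of iterations is
\begin{equation}\label{eq:complexity}
O\left(\left(\frac1{1-B_2}+\cT\Big(\frac A{\mu^2}\Big)\right)\log\frac\Delta\varepsilon+\cT\Big(\frac C{\mu^2\varepsilon}\Big)\right).
\end{equation}
If $C=0$, a single run without restarts achieves the same bound.
\end{theorem}

Commentary:
\begin{enumerate}
\item {\bf Comparison.} The theorem of \citet{RSD} gives
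$O\big((\frac1{1-B_2}+\frac A{\mu^2}+\frac C{\mu^2\varepsilon})\log\frac\Delta\varepsilon\big)$.
We always have $\cT(S)\le S$. For discrete $\cD$, dominated convergence gives $\cT(S)=o(S)$. Some examples, for $S\ge1$:
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|}\hline
$\cD$&uniform on $[n]$&$\sum_i\sqrt{p_i}<\infty$, discrete&$p_i\propto i^{-a}$, $1<a<2$&no atoms\\\hline
$\cT(S)$&$\min\{S,\sqrt{nS}\}$&$\Theta(\sqrt S)$&$\Theta(S^{1/a})$&$S$\\\hline
\end{tabular}
\end{center}
\item {\bf The method has to change.} Let $\xi$ be a fair sign, $f_\xi=\frac\mu2\sqn\cdot$ and $h_k(\xi)=\xi\sqrt{A_1}\,x_k$. Each step of \alg{SPPM-LC} multiplies $\E\sqn{x_k}$ by exactly $\frac{1+\gamma^2A_1}{(1+\gamma\mu)^2}\ge\frac{A_1}{A_1+\mu^2}$. So no analysis of \alg{SPPM-LC} can yield \eqref{eq:complexity}.
\item {\bf Cost.} The table holds $|\cM|\le\cT(S)$ vectors. The method needs the probabilities of the atoms in $\cM$ and samples from $\cQ$. Such a sample is obtained by accepting $\xi\sim\cD$ with probability $\beta_\xi$. Unless $\cD$ is uniform, $h_k$ must also be evaluated on $\cM$ whenever it changes. In \alg{L-SVRP} this happens only when the full gradient is recomputed.
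\end{enumerate}

\subsection{Optimality}

An \emph{oracle call} specifies $(\xi,x,\gamma)$ with $\gamma>0$, and returns $f_\xi(x)$, $\nabla f_\xi(x)$ and $\prox_{\gamma f_\xi}(x)$. If a correction rule $h(\xi,x)$ is supplied, the call also returns the whole function $h(\cdot,x)$. Algorithms know $\cD$, start at $x_0=0$, and may choose their calls and their output in any measurable, randomized way.

\begin{theorem}\label{thm:lower}
Fix $\cD$ with $p_\xi\le1/2$ for all $\xi$. Let $\mu,R>0$ and $S\ge1024$. For every algorithm making at most $T$ calls, there are a dimension $d$, losses satisfying Assumptions~\ref{as:diff} and~\ref{as:strong}, and a rule $h_k(\xi)=h(\xi,x_k)$ such that:
\begin{enumerate}
\item[(i)] $\norm{x_0-x_\star}=R$ and $\sigma_\star^2\le S\mu^2R^2$;
\item[(ii)] Assumption~\ref{as:param} holds along every sequence of iterates, with $A_1=S\mu^2$ and all other constants zero;
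\item[(iii)] the output satisfies $\E\sqn{\hat x-x_\star}\ge\frac12R^2\exp\left(-2500\,T/\cT(S)\right)$.
\end{enumerate}
\end{theorem}

Both terms of \eqref{eq:complexity} that contain $\cT$ are therefore necessary once their arguments exceed an absolute constant. For $\varepsilon\le R^2/8$, the choice $S=A/\mu^2$ gives $T=\Omega(\cT(A/\mu^2)\log(R^2/\varepsilon))$. For the other term, take $R^2=6\varepsilon$ and $S=C/(6\mu^2\varepsilon)$. By~(i), the zero rule satisfies Assumption~\ref{as:param} with $C_1=C$, and (iii) gives $T=\Omega(\cT(C/(\mu^2\varepsilon)))$.

\section{Overview of specific methods and of the framework}

\subsection{Parameters of the framework}

Table~\ref{tab} applies Theorem~\ref{thm:complexity} to four correction rules considered by \citet{RSD}. Their constants do not depend on how $x_{k+1}$ is produced.
\begin{itemize}
\item \alg{SPPM} uses $h_k=0$.
\item \alg{SPPM-GC} uses $h_k(\xi)=\nabla f_\xi(x_k)-\nabla f(x_k)$, so \eqref{eq:rec1} is Assumption~\ref{as:sim}.
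\item \alg{L-SVRP} uses the same formula at a point $w_k$, which is reset to $x_{k+1}$ with probability $1/N$. Here $\sigma_k^2=\sqn{w_k-x_\star}$.
\item \alg{Point SAGA}, for finite sums, uses $h_k(i)=\nabla f_i(w_k^i)-\frac1n\sum_j\nabla f_j(w_k^j)$ and resets $w^{\xi_k}$ to $x_{k+1}$. Let $\sigma_k^2=\frac1n\sum_i\sqn{w_k^i-x_\star}$. Then \eqref{eq:rec1} with $B_1=\nu^2$ is Assumption~6 of \citet{RSD}. Recursion \eqref{eq:rec2} follows by taking expectations in $n(\sigma_{k+1}^2-\sigma_k^2)=\sqn{x_{k+1}-x_\star}-\|w_k^{\xi_k}-x_\star\|^2$.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Rule&Nonzero constants&\citet{RSD}&With memory\\\hline
\alg{SPPM}&$C_1=\sigma_\star^2$&$1+\sigma_\star^2/(\mu^2\varepsilon)$&$1+\cT(\sigma_\star^2/(\mu^2\varepsilon))$\\
\alg{SPPM-GC}&$A_1=\delta^2$&$1+\delta^2/\mu^2$&$1+\cT(\delta^2/\mu^2)$\\
\alg{L-SVRP}&$B_1=\delta^2,\ A_2=1-B_2=1/N$&$N+\delta^2/\mu^2$&$N+\cT(\delta^2/\mu^2)$\\
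\alg{Point SAGA}&$B_1=\nu^2,\ A_2=1-B_2=1/n$&$n+\nu^2/\mu^2$&$n+\sqrt n\,\nu/\mu$\\\hline
\end{tabular}
\caption{Upper bounds on the number of iterations, omitting constants and $\log(\Delta/\varepsilon)$.}\label{tab}
\end{table}

\subsection{Finite sums similar at the solution}

Suppose now that no correction rule is supplied, so a full gradient costs $n$ calls.

\begin{theorem}\label{thm:sim}
Let $\cD$ be uniform on $[n]$, where $n\ge2$. Let $\mu,\delta>0$ and $0<\varepsilon\le1/8$. The least number of oracle calls that guarantees $\E\sqn{\hat x-x_\star}\le\varepsilon\sqn{x_0-x_\star}$ in every dimension under Assumptions~\ref{as:diff}--\ref{as:sim} is
\[
\Theta\left(n+\frac{n\log(1/\varepsilon)}{\log(1+\sqrt n\,\mu/\delta)}\right).
\]
The upper bound remains true if Assumption~\ref{as:strong} is replaced by convexity of the $f_i$ together with $f(x)-f(x_\star)\ge\frac\mu2\sqn{x-x_\star}$ for all $x$.
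\end{theorem}

For $\delta\ge\sqrt n\,\mu$, this equals $\Theta(\sqrt n\,\frac\delta\mu\log\frac1\varepsilon)$. Hence the accelerated rate of \citet{Lin} does not extend to Assumption~\ref{as:sim}. \citet{GTD} found a related loss of acceleration for gradient methods when the quadratic upper bound holds only at the minimizer.

\section{Further discussion}

When $\cD$ has no atoms, \eqref{eq:complexity} only removes a logarithm from the earlier bound. Theorem~\ref{thm:lower} shows that Assumption~\ref{as:param} permits no better dependence on $A$ and $C$ in that case. Our lower bounds require large dimension, and we have not optimized the constants. They also do not treat $\nabla f$ as a unit-cost oracle. We leave open whether such an oracle allows $o(\delta^2/\mu^2)$ iterations for every distribution under Assumption~\ref{as:sim}.

\appendix

\section{Upper bounds}

We write $r_k:=\E\sqn{x_k-x_\star}$ and $s_k:=\E[\sigma_k^2]$.

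\subsection{Stochastic proximal point method with memory and correction}

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{as:diff}, \ref{as:strong} and~\ref{as:param} hold. Put $\rho:=\min_{i\in\cM}p_i\beta_i^2/\bar\beta$, with $\rho:=1$ if $\cM=\varnothing$. Then
\[
(1+\gamma\mu)^2r_{k+1}+\E[Y_{k+1}]\le r_k+\bar\beta\gamma^2(A_1r_k+B_1s_k+C_1)+(1-\rho)\,\E[Y_k].
\]
\end{lemma}

\begin{proof}
Condition on the history before $\xi=\xi_k$ is drawn, and denote the conditional expectation by $\E_\cQ$. Put
\[
u=x_k-x_\star,\quad u_+=x_{k+1}-x_\star,\quad v=\nabla\psi_\xi(x_{k+1})-y_\star^\xi,\quad e(\xi)=h_k(\xi)-\nabla f_\xi(x_\star).
\]
The optimality condition of Step~6 and the identity $\E_\cD[y_\star^\xi]=-\mu x_\star$ give
\begin{equation}\label{eq:identity}
(1+\gamma\mu)u_++\gamma_\xi v=u+\gamma_\xi\big(z_k(\xi)-y_\star^\xi\big)-\gamma\,\E_\cD\big[z_k(\xi)-y_\star^\xi\big].
\end{equation}
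Since $y_\star^\xi=\nabla f_\xi(x_\star)-\mu x_\star$ and $\gamma_\xi\beta_\xi=\gamma\bar\beta$,
\[
\gamma_\xi\big(z_k(\xi)-y_\star^\xi\big)=Z-\gamma\bar\beta\mu u,\qquad
Z:=\gamma_\xi\big(\beta_\xi e(\xi)+(1-\beta_\xi)(y_k^\xi-y_\star^\xi)\big).
\]
Moreover, $\E_\cQ[\gamma_\xi X(\xi)]=\gamma\E_\cD[X(\xi)]$ for every integrable $X$. So the right side of \eqref{eq:identity} equals $u+Z-\E_\cQ Z$. Convexity of $\psi_\xi$ gives $\abr{u_+,v}\ge0$. Squaring \eqref{eq:identity} and averaging, we obtain
\begin{equation}\label{eq:a}
(1+\gamma\mu)^2\E_\cQ\sqn{u_+}+\E_\cQ\big[\gamma_\xi^2\sqn v\big]\le\sqn u+\E_\cQ\sqn Z.
\end{equation}
For $i\in\cM$, let $q_i=p_i\beta_i/\bar\beta$ and $Y_k^i=\gamma_i^2\sqn{y_k^i-y_\star^i}$. Convexity of the squared norm gives
\begin{equation}\label{eq:b}
\E_\cQ\sqn Z\le\bar\beta\gamma^2\,\E_\cD\sqn{e(\xi)}+\sum_{i\in\cM}q_i(1-\beta_i)Y_k^i.
\end{equation}
Step~7 replaces $Y_k^\xi$ by $\gamma_\xi^2\sqn v$ when $\xi\in\cM$, so
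\begin{equation}\label{eq:c}
\E_\cQ[Y_{k+1}]\le\sum_{i\in\cM}(1-q_i)Y_k^i+\E_\cQ\big[\gamma_\xi^2\sqn v\big].
\end{equation}
Add \eqref{eq:a}--\eqref{eq:c}. The terms in $v$ and $Z$ cancel, and $Y_k^i$ has coefficient $1-q_i\beta_i\le1-\rho$. Now apply \eqref{eq:rec1} and take total expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rec2},
\[
\E[\Psi_{k+1}]\le\frac{1+\alpha A_2}{(1+\gamma\mu)^2}\Big((1+\gamma\mu)^2r_{k+1}+\E[Y_{k+1}]\Big)+\alpha B_2s_k+\alpha C_2.
\]
Insert Lemma~\ref{lem:step}. The three terms of $\E[\Psi_k]$ then appear multiplied by the three entries of $\theta$, and the constant term is $\zeta$. Thus $\E[\Psi_{k+1}]\le\theta\,\E[\Psi_k]+\zeta$, and the claim follows by induction.
\end{proof}

\subsection{Iteration complexity}

\begin{lemma}\label{lem:stage}
Let $S\ge\max\{1,A/\mu^2\}$ and use the parameters \eqref{eq:tuning}. Put $t=\gamma\mu$, $c=C/(S\mu^2)$ and $\Phi_k=r_k+B_1s_k/(S\mu^2)$. Then $\gamma_\xi\mu\le1$ for all $\xi$, and
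\[
\Phi_k\le7(1+t)^{-k}\Phi_0+4c.
\]
\end{lemma}

\begin{proof}
We have $\bar\beta=\cT(S)/S$, so $\bar\beta t\le1/S$. Since $\beta_\xi\ge1/S$, this gives $\gamma_\xi\mu\le1$. It also gives $\bar\beta\gamma^2\le t/(S\mu^2)$.

\emph{The rate.} Let $a=\bar\beta\gamma^2A_1$, $\alpha'=2\bar\beta\gamma^2B_1/\omega$ and $D=(1+t)^2-\alpha'A_2$. Then $a+\alpha'A_2=\bar\beta\gamma^2A\le t$, so
\[
D\ge1+t+t^2+a\ge(1+t)(1+a).
\]
Take $\alpha=\alpha'/D$, for which $(1+\alpha A_2)/(1+t)^2=1/D$. The entries of $\theta$, when present, are $(1+a)/D$, $1-\omega/2$ and $1-1/\cT(S)$. Each is at most $1/(1+t)$. Also $\zeta=\bar\beta\gamma^2C/D\le tc/(1+t)$, so $\zeta/(1-\theta)\le c$.

\emph{The initial value.} On $\cM$ we have $\gamma_i^2=\gamma^2\bar\beta^2Sp_i\le p_i/(S\mu^2)$. Step~2, \eqref{eq:unbiased} and \eqref{eq:rec1} then give
\[
\E[Y_0]\le\frac{A_1r_0+B_1s_0+C_1+\mu^2r_0}{S\mu^2}\le2\Phi_0+c.
\]
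Since $t\le\omega/2$, we have $\alpha\le B_1/(S\mu^2)$. Hence $\E[\Psi_0]\le3\Phi_0+c$, and Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:r}
r_k\le3(1+t)^{-k}\Phi_0+2c.
\end{equation}

\emph{The control term.} Unrolling \eqref{eq:rec2} gives $s_k\le B_2^ks_0+\sum_{l<k}B_2^l(A_2r_{k-l}+C_2)$. Use \eqref{eq:r} and $B_2(1+t)\le1-\omega/2$ to get
\[
\frac{B_1s_k}{S\mu^2}\le(1+t)^{-k}\Phi_0+\frac{2B_1A_2}{\omega S\mu^2}\Big(3(1+t)^{-k}\Phi_0+c\Big)+\frac c2\le4(1+t)^{-k}\Phi_0+2c.
\]
Adding \eqref{eq:r} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Put $\varepsilon_j=4^{-j}\Delta$ and $J=\lceil\log_4(\Delta/\varepsilon)\rceil$. Since $t\le1$, we have $(1+t)^{6/t}\ge64$. In stage $j$ we also have $c\le\varepsilon_j/8$. By Lemma~\ref{lem:stage}, if this stage starts with $\Phi\le\varepsilon_{j-1}$, it ends with
\[
\Phi\le\varepsilon_{j-1}/8+\varepsilon_j/2=\varepsilon_j.
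\]
The first stage starts with $\Phi\le\Delta$, and passing from $S_j$ to $S_{j+1}\ge S_j$ cannot increase $\Phi$. So the final error is at most $\varepsilon_J\le\varepsilon$.

By Fact~\ref{fact:T}, stage $j$ has $O\big(1/\omega+\cT(A/\mu^2)+\cT(8C/(\mu^2\varepsilon_j))\big)$ iterations. The same fact and $\varepsilon_J\ge\varepsilon/4$ give
\[
\sum_{j\le J}\cT\Big(\frac{8C}{\mu^2\varepsilon_j}\Big)\le2\,\cT\Big(\frac{8C}{\mu^2\varepsilon_J}\Big)\le64\,\cT\Big(\frac C{\mu^2\varepsilon}\Big).
\]
This proves \eqref{eq:complexity}. If $C=0$, apply Lemma~\ref{lem:stage} once with $S=1+A/\mu^2$.
\end{proof}

\subsection{Finite sums similar at the solution}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sim}]
We use only convexity of the $f_i$, quadratic growth of $f$, and Assumptions~\ref{as:diff} and~\ref{as:sim}. Put
\[
\Lambda=\frac{\sqrt n\,\mu}\delta,\qquad s=56\sqrt{1+\Lambda},\qquad\lambda=\frac\mu{\sqrt s},\qquad t=\frac\mu{s\sqrt n\,\delta},\qquad K=\lceil s/t\rceil.
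\]
We describe one stage, starting from a point $w$ with $R=\norm{w-x_\star}$. Let $f_i^\lambda=f_i+\frac\lambda2\sqn{\cdot-w}$, and let $x_\lambda$ minimize the average of these functions. Then
\[
\lambda\abr{w-x_\lambda,x_\lambda-x_\star}=\abr{\nabla f(x_\lambda),x_\lambda-x_\star}\ge\tfrac\mu2\sqn{x_\lambda-x_\star}.
\]
Hence $\sqn{w-x_\lambda}+\sqn{x_\lambda-x_\star}\le R^2$ and $\sqn{x_\lambda-x_\star}\le4\lambda^2R^2/\mu^2=4R^2/s$.

Compute $h(i)=\nabla f_i(w)-\nabla f(w)$ with $n$ calls. Note that $\nabla f_i^\lambda(x_\lambda)=\nabla f_i(x_\lambda)-\nabla f(x_\lambda)$. Apply Assumption~\ref{as:sim} at $w$ and at $x_\lambda$, and use the triangle inequality. This shows that the fixed rule $h$ satisfies Assumption~\ref{as:param} for the $f_i^\lambda$, with $C_1=4\delta^2R^2$ and all other constants zero.

Run $K$ steps of \alg{SPPM-MC} on the $\lambda$-strongly convex functions $f_i^\lambda$, starting at $w$. Use $\gamma=t/\lambda$ and the constant weight $\beta=\min\{1,nt\}$, with $\cM=[n]$ if $\beta<1$ and $\cM=\varnothing$ otherwise. Each step is one prox of some $f_i$. In Theorem~\ref{thm:main} with $\alpha=0$, we have
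\[
\theta\le\frac1{1+t},\qquad\frac\zeta{1-\theta}\le\frac{\beta\gamma^2C_1}t\le n\gamma^2C_1=\frac{4R^2}s.
\]
If $\cM\ne\varnothing$, then $nt^2\le1$, so $Y_0\le n\gamma^2(C_1+\lambda^2R^2)\le4R^2/s+R^2$. Since $(1+t)^K\ge Kt\ge s$, we obtain $\E\sqn{x_K-x_\lambda}\le10R^2/s$. Therefore
\[
\E\sqn{x_K-x_\star}\le\frac{28R^2}s=\frac{R^2}{2\sqrt{1+\Lambda}}.
\]
A stage costs $n+K=O(n+n/\Lambda)$ calls, and $\lceil\log(1/\varepsilon)/\log(2\sqrt{1+\Lambda})\rceil$ stages suffice. For $\Lambda\ge1$ this is the claimed bound. For $\Lambda<1$, use $\log(1+\Lambda)\le\Lambda$.
\end{proof}

\section{Lower bounds}

Replacing $f_\xi(x)$ by $\mu R^2f_\xi(x/R)$ and $h(\xi,x)$ by $\mu R\,h(\xi,x/R)$ reduces everything to $\mu=R=1$.

\subsection{The hard instance}

Fix a budget $T$ and disjoint sets of samples $E_1,\dots,E_m$ with $\pi_b:=\cD(E_b)\in(0,\frac12]$. Fix also ratios $q_b\in(0,1)$ and positive weights $w_b$ summing to $1$. We shall choose, in this order, a large integer $L>2T$, a small $\eta>0$, and a large dimension $d$.

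\paragraph{Coordinates.} Let $v_{b,j}$, for $b\in[m]$ and $j\in[L]$, be orthonormal vectors, and write $x_{b,j}=\abr{v_{b,j},x}$. In block $b$, choose $c_{b,j}>0$ proportional to $q_b^j$ with $\sum_jc_{b,j}^2=w_b$. Put
\[
x_\star:=\sum_{b,j}c_{b,j}v_{b,j},\qquad\lambda_{b,j}:=2\sum_{l=j+1}^Lc_{b,l}\quad(0\le j\le L).
\]
Thus $\norm{x_\star}=1$.

\paragraph{Smoothing.} We use three $C^\infty$ functions.
\begin{itemize}
\item Let $\Gamma(u)=\E\max_{l\le3}(u_l+U_l)$ for $u\in\R^3$, where the $U_l$ are independent and have a smooth even density supported in $[-\eta/2,\eta/2]$. Then $\Gamma$ is convex and $\nabla\Gamma$ is a probability vector. An entry lying at least $\eta$ below another can be deleted from the maximum. If $u_l$ exceeds both other entries by at least $\eta$, then $\Gamma(u)=u_l$.
\item Let $\tau(x)=\eta P(\norm x)$, where $P$ is smooth and nondecreasing, $P=3$ on $[0,2]$, $P(r)=r$ for $r\ge4$, and $P(r)\ge r$ everywhere. Thus $\tau(x)\ge\eta\max\{3,\norm x\}$.
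\item Let $\chi_{b,j}(x)=1-g(4x_{b,j}/c_{b,j}-1)\,g(3-\norm x)$, where $g:\R\to[0,1]$ is smooth, vanishes on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Then $\chi_{b,j}=1$ if $x_{b,j}\le c_{b,j}/4$ or $\norm x\ge3$. Also $\chi_{b,j}=0$ if $x_{b,j}\ge c_{b,j}/2$ and $\norm x\le2$.
\end{itemize}
The gradients and Hessians of $\tau$, $2\tau$ and $3\tau\chi_{b,j}$ have norm at most $K\eta$ on all of $\R^d$. Here $K$ does not depend on $\eta$, $d$ or the vectors $v_{b,j}$. For the product, this uses that $\chi_{b,j}$ is constant outside the ball of radius $3$.

\paragraph{Links.} For a type $e\in\{0,1\}$, define $\ell_{b,0}^e(x)=-e\,x_{b,1}$ and, for $1\le j<L$,
\[
\ell_{b,j}^e(x)=\Gamma\big(x_{b,j}+2\tau(x),\ \ x_{b,j+1}+3e\,\tau(x)\chi_{b,j}(x),\ \ \tau(x)\big)-x_{b,j+e}.
\]
Set $e(\xi,b,j)=1$ if $\xi\in E_b$ and $j$ is even, or if $\xi\notin E_b$ and $j$ is odd. Otherwise set $e(\xi,b,j)=0$. The losses are
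\[
f_\xi(x):=\sqn x+\sum_{b=1}^m\sum_{j=0}^{L-1}W_{b,j}\,\ell_{b,j}^{e(\xi,b,j)}(x),\qquad
W_{b,j}:=\frac{\lambda_{b,j}}{\E_\cD[e(\xi,b,j)]}\le\frac{\lambda_{b,j}}{\pi_b}.
\]
Choose $\eta$ so small that
\begin{equation}\label{eq:eta}
K\eta\sum_{b,j}W_{b,j}\le1,\qquad2K\eta\sqrt L\le1,\qquad6\eta\le\min_{b,j}c_{b,j}.
\end{equation}

\begin{lemma}\label{lem:instance}
Every $f_\xi$ is $C^\infty$ and $1$-strongly convex, and $x_\star$ minimizes $f$. Assumption~\ref{as:sim} holds with
\[
\delta^2=\max_b\frac{144\,q_b^2}{\pi_b(1-q_b)^2}.
\]
The rule $h$ defined in \eqref{eq:rule} below has mean zero, vanishes at $x=0$, and satisfies
\[
\E_\cD\sqn{h(\xi,x)-\nabla f_\xi(x_\star)}\le\max_b\frac{64}{\pi_b(1-q_b)^2}\,\sqn{x-x_\star}.
\]
\end{lemma}

\begin{proof}
\emph{Convexity.} The function $\Gamma$ is convex, its gradient is a probability vector, and the Hessians of its arguments have norm at most $K\eta$. So each link has Hessian at least $-K\eta I$. By \eqref{eq:eta}, $\nabla^2f_\xi\succeq I$.

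\emph{The minimizer.} Near $x_\star$ we have $\tau=3\eta$ and $\chi_{b,j}=0$, and the first argument of $\Gamma$ exceeds the others by more than $\eta$. There $\ell_{b,j}^e=e(x_{b,j}-x_{b,j+1})+6\eta$ for $j\ge1$. Up to a constant, $f$ therefore equals
\[
\sqn x+\sum_b\sum_{j=1}^L(\lambda_{b,j}-\lambda_{b,j-1})x_{b,j}=\sqn x-2\abr{x_\star,x}
\]
near $x_\star$. Hence $\nabla f(x_\star)=0$.

\emph{A distance bound.} Let $I_{b,j}$ be the indicator of $\chi_{b,j}(x)\ne0$. Then
\begin{equation}\label{eq:far}
\sum_{b,j}c_{b,j}^2I_{b,j}\le4\sqn{x-x_\star}.
\end{equation}
Indeed, if $\norm x\le2$, then $I_{b,j}=1$ forces $x_{b,j}<c_{b,j}/2$. If $\norm x>2$, the left side is at most $1\le\sqn{x-x_\star}$.

\emph{Similarity.} Write $f_\xi=G+\sum_b\mathbf 1\{\xi\in E_b\}D_b$, where $G$ does not depend on $\xi$ and
\[
D_b=\sum_{j=0}^{L-1}(-1)^jW_{b,j}\,(\ell_{b,j}^1-\ell_{b,j}^0).
\]
The term $j=0$ is linear. For $j\ge1$, consider
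\[
\nabla(\ell_{b,j}^1-\ell_{b,j}^0)(x)-(v_{b,j}-v_{b,j+1}).
\]
This vector vanishes if $\chi_{b,j}(x)=0$, because $\chi_{b,j}\ge0$ then forces $\nabla\chi_{b,j}(x)=0$. In particular it vanishes at $x_\star$. At any point, the chain rule writes it as $av_{b,j}+a'v_{b,j+1}$ with $|a|,|a'|\le1$, plus a vector of norm at most $2K\eta$. By orthonormality and Cauchy--Schwarz,
\[
\norm{\nabla D_b(x)-\nabla D_b(x_\star)}\le(2+2K\eta\sqrt L)\Big(\sum_{j=1}^{L-1}W_{b,j}^2I_{b,j}\Big)^{1/2}.
\]
The prefactor is at most $3$, and $W_{b,j}\le2q_bc_{b,j}/(\pi_b(1-q_b))$. The left side of Assumption~\ref{as:sim} is the variance of $\sum_b\mathbf 1\{\xi\in E_b\}(\nabla D_b(x)-\nabla D_b(x_\star))$. It is thus at most
\[
\sum_b\pi_b\sqn{\nabla D_b(x)-\nabla D_b(x_\star)}\le\sum_{b,j}\frac{36\,q_b^2}{\pi_b(1-q_b)^2}\,c_{b,j}^2I_{b,j},
\]
and \eqref{eq:far} gives the stated $\delta$.

\emph{The correction rule.} We have $\nabla D_b(x_\star)=\sum_{j=1}^La_{b,j}v_{b,j}$. With $W_{b,L}=0$, the coefficients satisfy
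\[
|a_{b,j}|=W_{b,j-1}+W_{b,j}\le\frac{4c_{b,j}}{\pi_b(1-q_b)}.
\]
Define
\begin{equation}\label{eq:rule}
h(\xi,x):=\sum_b\big(\mathbf 1\{\xi\in E_b\}-\pi_b\big)\sum_{j=1}^La_{b,j}\big(1-\chi_{b,j}(x)\big)v_{b,j}.
\end{equation}
It has mean zero and vanishes at $x=0$. Replacing every $\chi_{b,j}$ by $0$ in \eqref{eq:rule} gives $\nabla f_\xi(x_\star)$. So the mean squared error is at most $\sum_{b,j}\pi_ba_{b,j}^2I_{b,j}$, and \eqref{eq:far} finishes the proof.
\end{proof}

\subsection{What the oracle reveals}

For $J\in\{0,\dots,L-1\}^m$, call $v_{b,j}$ \emph{revealed} if $j\le J_b$ and \emph{hidden} otherwise. Define $f_\xi^J$ and $h^J$ by the formulas above, with every hidden vector replaced by $0$. These functions depend only on the revealed vectors. The Hessian bound in Lemma~\ref{lem:instance} shows that $f_\xi^J$ is still $1$-strongly convex. Consider the open set
\[
\mathcal U_J:=\{x:\ |x_{b,j}|<\tau(x)/3\text{ for all }b\text{ and all }j>J_b\}.
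\]

\begin{lemma}\label{lem:chain}
If $e(\xi,b,J_b)=0$ for all $b$, then $f_\xi=f_\xi^J$ and $h=h^J$ on $\mathcal U_J$.
\end{lemma}

\begin{proof}
First, $|x_{b,j}|<\tau/3$ implies $\chi_{b,j}=1$. This is clear if $\norm x\ge3$. Otherwise $\tau\le4\eta$, so $x_{b,j}<4\eta/3\le c_{b,j}/4$. Hence the hidden terms of \eqref{eq:rule} vanish on $\mathcal U_J$.

Next consider the links, recalling that $\eta\le\tau/3$.
\begin{itemize}
\item A link with $j<J_b$ contains no hidden vector.
\item The link $j=J_b$ has type $0$. It is zero if $j=0$. Otherwise its second argument is below $\tau/3\le\tau-\eta$ and can be deleted.
\item Let $j>J_b$, so that both coordinates are smaller than $\tau/3$ in absolute value. For type $0$, the first argument exceeds $5\tau/3$ and the others are at most $\tau$, so the link equals $2\tau$. For type $1$, the second argument exceeds $8\tau/3$ and the others are below $7\tau/3$, so the link equals $3\tau$.
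\end{itemize}
In each case the value is unchanged when the hidden coordinates are replaced by $0$ and $\norm x$ is kept fixed.
\end{proof}

\begin{lemma}\label{lem:progress}
For every algorithm making at most $T$ calls, one can choose $L$, $\eta$, $d$ and the vectors $v_{b,j}$ so that
\[
\E\sqn{\hat x-x_\star}\ge\frac V2,\qquad
V:=\min\Big\{\sum_bw_bq_b^{4T_b}:\ T_b\in\mathbb Z_{\ge0},\ \sum_bT_b\le T\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $L>2T$ with $\max_bq_b^{2L}\le V/4$, and then $\eta$ as in \eqref{eq:eta}. Draw the orthonormal family uniformly at random, and put $d'=d-mL$.

\emph{A simulated oracle.} Start with $J=0$. When the algorithm calls a sample $\xi$, first increase $J_b$ by one for each $b$ with $e(\xi,b,J_b)=1$. Then answer using $f_\xi^J$ and $h^J$. Types alternate in $j$, so the hypothesis of Lemma~\ref{lem:chain} holds at each answer. Only a call with $\xi\in E_b$ can move $J_b$ from an even value to an odd one. Hence $J_b\le2T_b<L$, where $T_b$ counts these calls.

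At every moment, the simulated run and the order of revelation are determined by the algorithm's random seed and the revealed vectors. Conditionally on these, the hidden vectors form a uniformly random orthonormal family in a subspace of dimension at least $d'$. So, for any point $x$ determined by this information, each hidden coordinate has conditional second moment at most $\sqn x/d'$. Since $\tau(x)\ge\eta\norm x$, Markov's inequality gives
\[
\Pr(x\notin\mathcal U_J)\le\frac{9mL}{\eta^2d'}.
\]

\emph{The true oracle.} Apply this bound to the query point and the simulated prox output of every call. Outside an event of probability at most $18TmL/(\eta^2d')$, all these points lie in the current set $\mathcal U_J$. By Lemma~\ref{lem:chain}, the simulated values, gradients and corrections are then correct. Each simulated prox output also satisfies the first-order condition for the true prox, and so equals it. By induction, the two runs coincide.

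\emph{The output.} At the end of the simulation, split $x_\star=x_{\rm rev}+x_{\rm hid}$ into its revealed and hidden parts. Let $u=\hat x-x_{\rm rev}$, where $\hat x$ is the simulated output. Then
\[
\sqn{u-x_{\rm hid}}\ge\sqn{x_{\rm hid}}-\abr{x_{\rm hid},u/\norm u}^2,
\]
where the last term is read as $0$ if $u=0$. That term has expectation at most $1/d'$. Moreover,
\[
1\ge\sqn{x_{\rm hid}}=\sum_bw_b\frac{q_b^{2J_b}-q_b^{2L}}{1-q_b^{2L}}\ge\frac{3V}4.
\]
The true expected error is therefore at least $3V/4-1/d'-18TmL/(\eta^2d')$. This exceeds $V/2$ for large $d$. Some fixed orthonormal family attains at least this average.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi_0=256/S\le1/4$. Make each atom of mass at least $\pi_0$ one of the sets $E_b$. The rest of the space splits into countably many pieces of mass below $\pi_0$. Group these greedily into further sets $E_b$ of mass in $[\pi_0,2\pi_0]$, leaving a remainder of mass at most $\pi_0$. This produces at least one set, and all $\pi_b$ lie in $[\pi_0,\frac12]$.

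Put $k_b=\sqrt{S\pi_b}\ge16$ and $\Sigma=\sum_bk_b$. In \eqref{eq:T}, a heavy atom contributes $k_b$. A group contributes at most $S\pi_b\le\sqrt{512}\,k_b$. The remainder contributes at most $256\le16\Sigma$. Hence $\cT(S)\le39\Sigma$.

Take $q_b=1-8/k_b\ge1/2$ and $w_b=k_b/\Sigma$. Lemma~\ref{lem:instance} gives (ii), and evaluating its last inequality at $x=0$ gives (i). There are only finitely many distinct losses, so Assumption~\ref{as:diff} holds. Since $\log q\ge-2(1-q)$ on $[\frac12,1]$, Jensen's inequality gives
\[
\sum_bw_bq_b^{4T_b}\ge\sum_bw_b\exp(-64T_b/k_b)\ge\exp(-64T/\Sigma)\ge\exp(-2500\,T/\cT(S)).
\]
Lemma~\ref{lem:progress} now gives (iii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sim}]
Let $\Lambda=\sqrt n\,\mu/\delta$. Take $m=n$, $E_b=\{b\}$, $w_b=1/n$ and $q_b=q=1/(1+12\Lambda)$. By Lemma~\ref{lem:instance}, Assumption~\ref{as:sim} holds with the given $\delta$.

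At least $n-T$ of the $T_b$ vanish, so $V\ge1-T/n$. Jensen's inequality gives $V\ge q^{4T/n}$. By Lemma~\ref{lem:progress}, relative accuracy $\varepsilon\le1/8$ requires
\[
T\ge\frac{3n}4\qquad\text{and}\qquad
T\ge\frac{n\log(1/(2\varepsilon))}{4\log(1+12\Lambda)}\ge\frac{n\log(1/\varepsilon)}{72\log(1+\Lambda)}.\qedhere
\]
\end{proof}

\section{Auxiliary facts}

\begin{fact}\label{fact:T}
The function $\cT$ is nondecreasing and subadditive. For $a\ge1$, it satisfies $\sqrt a\,\cT(S)\le\cT(aS)\le a\,\cT(S)$.
\end{fact}

\begin{proof}
For $p>0$, the function $S\mapsto\min\{S,\sqrt{S/p}\}$ is nondecreasing and concave, and it vanishes at $0$. It is therefore subadditive. Replacing $S$ by $aS$ multiplies each entry of the minimum by a factor in $[\sqrt a,a]$. The function $S\mapsto S$, which corresponds to $p=0$, has the same properties. Averaging over $p=p_\xi$ preserves them.
\end{proof}

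\end{document}
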